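# Phantom change-points in joint likelihood estimation of dynamic communities

Claude

*Autonomous unpublished manuscript*

**Abstract:** A change in the communities of a dynamic network can be estimated by maximizing one block-model likelihood over the change-point, the memberships on both sides, and a shared connectivity matrix. We ask where this estimator goes when the change is absent or small. We consider $T$ networks on $n$ nodes, with independent edges and two symmetric communities, and let $n,T\to\infty$ at a fixed total signal-to-noise ratio $S$. For $S\le1$, the two-community fit reports a large change at the midpoint of the observation period. For large $S$ and a trimmed search window, it either finds the change or moves to an edge of the window, and we determine the exponent in $S$ of the threshold. For large $S$ without trimming, it creates an end segment of about $P_*^2T/S$ networks, where $P_*\approx0.7632$ is the Parisi constant, and stretches any shorter true segment to this length. When $T\log n=o(n)$, the same results hold for the second-order Bahadur likelihood. In that regime, for large $S$, a two-step estimator locates the missed changes exactly.

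*Key words and phrases:* Change-point detection, Dynamic network, Profile likelihood, Spin glass, Stochastic block model.

## 1. Introduction

The time at which communities change and the communities themselves carry information about each other, so it is natural to estimate them together. Li, Yuan, Zhang and Qu (hereafter LYZQ) do this by profiling a stochastic block model likelihood, with or without the Bahadur correction for correlated edges of Yuan and Qu (2021). Their model shares one connectivity matrix between the two segments, and they suggest that no preliminary test for a change is needed. They report two change-points in brain network data. One lies next to the midpoint of the series, and the other at 90% of its length. This leads to our question: where does the joint estimator place a change-point that is not there?

Existing theory for network change-points mainly concerns changes large enough to be found. Bhattacharjee et al. (2020) derive rates and limit laws for least-squares estimators under a diverging signal, and Wang et al. (2021) obtain optimal localization rates without fitting communities. For models with finitely many parameters, the null behavior is classical: on a trimmed window, the rescaled estimator converges to the random maximizer of a standardized Brownian bridge functional (Csörgő and Horváth, 1997). That theory does not apply when each segment carries its own $n$ labels.

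Overfitting of labels has been studied for a single network. Guimerà et al. (2004) observed that random graphs have partitions of high modularity. Wang and Bickel (2017) bounded the likelihood gain from superfluous communities by order $n$. Dembo et al. (2017) proved that the minimum bisection of a random graph is governed by the Parisi constant, and Javanmard et al. (2016) analyzed maximum likelihood in the planted Gaussian model by the replica method. We know of no earlier result on how this overfitting determines the location of an estimated change-point.

Our contributions are as follows. First, for $S\le1$ we prove that the rescaled estimator converges to the constant $1/2$. The best spurious contrast in a segment of length $\tau$ is proportional to $\tau^{-1/2}$, and a shared connectivity matrix can fit both segments optimally only if their lengths agree. Second, for large $S$ we find the exponent of the smallest fraction of moving nodes that the trimmed estimator can locate. It depends on the trimming and not on the position of the change. Third, for large $S$ and no trimming we identify the limiting location and the minimal penalty against a false split. The last two results rest on a unimodality theorem for the overfitting of a single segment, as a function of its signal strength.

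Section 2 defines the model and the estimator, and Section 3 states the results. Section 4 returns to the brain network data, and Section 5 concludes. All proofs are in Section 6.

## 2. Methodology

### 2.1 Formulation

Let $z^1,z^2\in\{\pm1\}^n$ each have $n/2$ positive entries. Put $z(t)=z^1$ for $t\le\tau^\star$ and $z(t)=z^2$ for $t>\tau^\star$. We observe independent variables
$$Y_{ij}^t\sim \mathrm{Bern}\{p+\delta z_i(t)z_j(t)\},\qquad i<j,\quad 1\le t\le T,\tag{2.1}$$
with $\delta\ge0$. The total signal-to-noise ratio is
$$S=Tn\delta^2/v,\qquad v=p(1-p).$$
The fraction of nodes with $z_i^1\ne z_i^2$ converges to $\kappa\in[0,1/2]$, and we write $\Delta=2\kappa(1-\kappa)$. There is *no change* if $z^1=z^2$.

### 2.2 Joint estimation of the change-point and the communities

Given $\tau$ and labelings $x,y\in\{1,\dots,K\}^n$, let $x(t)=x$ for $t\le\tau$ and $x(t)=y$ otherwise. With $\zeta=(\log n)/n$, define
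$$\ell(\tau,x,y)=\max_{\pi}\sum_{t=1}^T\sum_{i<j}\Big\{Y_{ij}^t\log\pi_{x_i(t)x_j(t)}+(1-Y_{ij}^t)\log(1-\pi_{x_i(t)x_j(t)})\Big\},\tag{2.2}$$
where $\pi$ ranges over symmetric matrices in $[\zeta,1-\zeta]^{K\times K}$. The *joint estimator* $(\hat\tau,\hat z^1,\hat z^2)$ maximizes $\ell$ over $x,y$ in a set $\mathcal Z$ and over
$$\tau\in\mathbb T=\{1\le\tau<T:\ t_0\le\tau/T\le t_1\},\qquad 0\le t_0<\tfrac12<t_1\le1.$$
For each $\tau$, ties among labelings are broken uniformly at random. This is estimator (2.4) of LYZQ. Let $\ell_0=\max_x\ell(T,x,x)$ be the best fit without a change, and put $\mathrm{LR}=\ell(\hat\tau,\hat z^1,\hat z^2)-\ell_0$.

The *Bahadur estimator*, their (2.6), adds to the log-likelihood the term
$$\sum_{t=1}^T\log\Big\{1+\sum_{k=1}^K\rho_k(t)\sum_{\{e,e'\}}\widehat Y_e^t\widehat Y_{e'}^t\Big\}.\tag{2.3}$$
The inner sum runs over pairs of distinct edges inside community $k$ of $x(t)$, and $\widehat Y_e^t$ is the edge standardized under $\pi$. The correlations $\rho_k(t)\in[0,1]$ are constant on each segment. They are also maximized over, subject to the arguments of the logarithms being positive.

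## 3. Theoretical properties

**Assumption 1 (Signal).** $n,T\to\infty$ with $\log T=o(n)$, $p\in[2\zeta,1-2\zeta]$, and $S\ge0$ is fixed.

Both sparse and dense networks are allowed. A statement about large $S$ means that $S$ is fixed above a threshold and then $n\to\infty$.

**Assumption 2 (Search space).** $\tau^\star\in\mathbb T$, and one of the following holds.

- *Free sizes:* $K=2$, and $\mathcal Z$ contains all labelings with both communities of size at least $\gamma n$, for a fixed $\gamma\in(0,1/2)$.
- *Equal sizes:* $K\ge2$ is fixed, and $\mathcal Z$ contains all labelings whose community sizes differ by at most one.

An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cn}$ for some $c>0$ and all large $n$.

Let $W$ be a GOE matrix: it is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. Put $h(\sigma)=\sigma^\top W\sigma/(2n^{3/2})$ and $m(\sigma)=n^{-1}\sum_i\sigma_i$. The Parisi constant is
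$$P_*=\lim_n E\max_{\sigma\in\{\pm1\}^n}h(\sigma).$$
Numerically $P_*\approx0.7632$. Our proofs use only $2/\pi\le P_*<1$ (Aizenman et al., 1987).

**Theorem 3.1 (The midpoint).** Suppose Assumptions 1 and 2 hold and $S\le1$, with or without a change. For every $\varepsilon>0$, the following hold w.o.p.

1. $|\hat\tau/T-1/2|\le\varepsilon$.
2. The empirical joint distribution of $(\hat z_i^1,\hat z_i^2)_{i\le n}$ is within $\varepsilon$ of the product of its marginals.
3. With free sizes, $\mathrm{LR}\ge(P_*^2-\varepsilon)n$. With equal sizes, there are constants $\Gamma_n$, bounded away from $0$ and $\infty$, such that for all $\tau\in\mathbb T$ and $\theta=\tau/T$,
$$\Big|n^{-1}\big\{\max_{x,y}\ell(\tau,x,y)-\ell_0\big\}-2\Gamma_n\sqrt{\theta(1-\theta)}\Big|\le\varepsilon .$$

Thus, even on independent Erdős–Rényi graphs, the estimator reports a complete reorganization at $T/2$, supported by a log-likelihood ratio of order $n$. With equal sizes, the likelihood profile is a semicircle.

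Strong communities produce a different phantom. Put $\omega=\min(t_0,1-t_1)$.

**Theorem 3.2 (The edge of the window).** Suppose Assumptions 1 and 2 hold with free sizes and $\omega>0$. Let $\kappa=e^{-aS/2}$, where $a\in(0,\infty]$ and $a\ne\omega$. For every $\varepsilon>0$ there is $S_0=S_0(a,\omega,\varepsilon)$ such that, for $S\ge S_0$, w.o.p.:

1. if $a<\omega$, then $|\hat\tau-\tau^\star|\le\varepsilon T$;
2. if $a>\omega$, then $\min(\hat\tau,T-\hat\tau)\le(\omega+\varepsilon)T$.

The case $a=\infty$ includes no change. A real change must outweigh the overfitting of the shortest segment that the window permits. For the likelihood (2.2), these examples can be chosen to satisfy Assumptions 1–4 of LYZQ, for instance with $T=n$. Their consistency theorem therefore needs a lower bound on the signal if $\pi$ varies with $n$. Our results do not concern a fixed $\pi$ with $\delta>0$.

Without trimming, the location is determined by
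$$F(s)=\lim_nE\max_{\sigma\in\{\pm1\}^n}\Big[\sqrt s\,h(\sigma)-\frac s2\{1-m(\sigma)^2\}\Big].\tag{3.1}$$
This is the log-likelihood per node by which the best labeling beats the true one on a segment with signal-to-noise ratio $s$.

**Theorem 3.3 (The Parisi length).** Suppose Assumptions 1 and 2 hold with free sizes, $t_0=0$ and $t_1=1$. For every $\varepsilon>0$ and all sufficiently large $S$, the following hold w.o.p.

1. If there is no change, then
$$\Big|\frac ST\min(\hat\tau,T-\hat\tau)-P_*^2\Big|\le\varepsilon,\qquad\Big|\frac{\mathrm{LR}}n-\frac{P_*^2}2\Big|\le\varepsilon .$$
2. Let $\kappa>0$ and $S\tau^\star/T\to s^\star>0$, where $\kappa$ and $s^\star$ are fixed before $S$. Then $S\hat\tau/T$ is within $\varepsilon$ of the set of maximizers of
$$\Lambda(s)=F(s)-\Delta\,(s^\star-s)_+ .$$
In particular, if $s^\star\le P_*^2$ or $\kappa\ge0.15$, then
$$\big|S\hat\tau/T-\max(s^\star,P_*^2)\big|\le\varepsilon .$$

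A true first segment shorter than $P_*^2T/S$ is thus stretched to that length, even when half of the nodes move. Part 1 also gives the minimal penalty for large $S$. Charging $cn$ for a split prevents a false split if $c>P_*^2/2\approx0.291$, and fails if $c<P_*^2/2$. The description length of a second partition, $n\log2$, is more than twice this penalty.

**Corollary 3.4 (Correlated edges).** If also $T\log n=o(n)$, then Theorems 3.1–3.3 hold for the Bahadur estimator. For either estimator, they also hold when the data follow the second-order Bahadur law with marginals (2.1), provided that this law is a probability distribution.

The failures at large $S$ are due to the estimator and not to a lack of information. Suppose $t_1<1$ and $\tau^\star\le t_1T$. Choose $\hat y$ uniformly among the balanced sign vectors maximizing $\sum_{t>t_1T+1}\sum_{i<j}Y_{ij}^ty_iy_j$. Put $V_t=\sum_{i<j}Y_{ij}^t\hat y_i\hat y_j$, and let $\tilde\tau$ maximize $V_{t+1}-V_t$ over $t\le t_1T$.

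**Proposition 3.5 (A two-step estimator).** Under (2.1) and Assumption 1, suppose $T\log n=o(n)$, $\kappa>0$ and $S\ge S_0(t_1)$. Then $P(\tilde\tau=\tau^\star)\to1$.

The proposition covers Theorem 3.2(2) for every finite $a$. With $t_1=1/2$, it also covers Theorem 3.3(2). In these settings, estimating the communities first gives the exact change-point, whereas joint estimation can be wrong by a fixed fraction of $T$.

## 4. The real data analysis revisited

LYZQ analyze $T=20$ brain networks for each of two groups of children. Their estimated change-points are the 11th network for the ADHD group and the 18th for the controls. The first is adjacent to the midpoint. The second is the right edge of the window $[0.1T,0.9T]$ used in their simulations.

These are the locations singled out by Theorems 3.1 and 3.2. The theorems do not show that the reported changes are spurious, since that analysis uses four communities, an EM algorithm, and networks estimated from time series. They do show that a peak of the profile likelihood at either location is not by itself evidence of a change. If the networks are exchangeable under the null hypothesis, refitting after permuting their time order gives a valid calibration.

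## 5. Conclusion

At a fixed signal-to-noise ratio, profiling out the memberships adds a deterministic term of order $n$ to the change-point likelihood. We have located the resulting maximizer for $S\le1$ and for large $S$.

Several cases remain open: intermediate $S$, free sizes with $K\ge3$, strongly correlated edges, and the Bahadur estimator when $T\log n$ is not $o(n)$. Our results concern global maximizers, and an EM algorithm may behave differently.

## 6. Supplementary Materials

Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $\langle x,y\rangle=n^{-1}\sum_ix_iy_i$. Terms $o(1)$ refer to $n\to\infty$ with $S$ fixed. Assumption 1 gives $Tnv\to\infty$ and $\delta/v\to0$.

### 6.1 Reduction to a Gaussian model

A *candidate* is $c=(\tau,x,y,B)$, where $B$ is symmetric with $|B|_\infty\le R$, and $R$ is a large constant that may depend on $S$, $K$ and $\gamma$. It represents $\pi=p+\sqrt{v/(Tn)}\,B$. Define arrays indexed by $t$ and $i<j$:
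$$X=\frac{Y-p}{\sqrt v},\qquad \mu_c=\frac{B_{x_i(t)x_j(t)}}{\sqrt{Tn}},\qquad \mu^\star=EX=\sqrt{\frac S{Tn}}\,z_i(t)z_j(t).$$
Let $Q(c)=n^{-1}(\mu_c\cdot X-\|\mu_c\|^2/2)$. Let $Q^G$ be the same function with $X$ replaced by $\mu^\star+G$, where $G$ has independent $N(0,1)$ entries. For a deterministic set $\mathcal C$ of candidates, put $M(\mathcal C)=E\sup_{\mathcal C}Q^G$.

Rounding $B$ to a grid of mesh $(nT)^{-2}$ changes $\sup Q$ and $M$ by $o(1)$. We may therefore assume that $(\tau,B)$ takes $e^{o(n)}$ values. Each $\sup_{\mathcal C}Q^G$ is $O(n^{-1/2})$-Lipschitz in $G$. By Gaussian concentration, the value of $M$ on a union of $e^{o(n)}$ sets is the largest of their values, up to $o(1)$.

The next lemma follows the Gaussian comparison approach of Dembo et al. (2017), implemented by Lindeberg's method (Chatterjee, 2006).

**Lemma 1.** (a) Let $L_p$ be the log-likelihood of the constant matrix $p$. W.o.p., uniformly in $\tau\le T$ and $x,y\in\mathcal Z$,
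$$\ell(\tau,x,y)=L_p+n\max_BQ(\tau,x,y,B)+o(n).$$
(b) For every $\varepsilon>0$, w.o.p. $|\sup_{\mathcal C}Q-M(\mathcal C)|\le\varepsilon$, with constants that do not depend on $\mathcal C$.

*Proof.* (a) Each block $b=\{k,l\}$ contains $N_b\asymp Tn^2$ observations; let $\bar Y_b$ be their mean. By Bernstein's inequality and a union bound over $TK^{2n}$ triples, w.o.p. every such mean satisfies $|\bar Y_b-p|\le R\sqrt{v/(Tn)}=o(v)$. The block means are then admissible, and they maximize both criteria. The two maxima are $\sum_bN_b\,\mathrm{KL}(\bar Y_b,p)$ and $\sum_bN_b(\bar Y_b-p)^2/(2v)$. They are $O(n)$ and agree up to a factor $1+o(1)$.

(b) The mean $EQ(c)$ is bounded. Split $\mathcal C$ into $O(1/\varepsilon)$ groups on each of which it varies by at most $\varepsilon/4$. It suffices to treat $Z=n^{-1}\max_c\mu_c\cdot(X-EX)$ on one group.

Replace the maximum by $(\beta n)^{-1}\log\sum_c\exp\{\beta\mu_c\cdot(X-EX)\}$, at a cost $O(1/\beta)$. The second and third derivatives of this function in one coordinate are $O(\beta/(Tn^2))$ and $O(\beta^2n^{-1}(Tn)^{-3/2})$. Each coordinate has variance $1+O(\delta/v)$ and third absolute moment $O(v^{-1/2})$. Replacing the coordinates one at a time by Gaussians thus changes the expectation by
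$$O\big(\beta\delta/v+\beta^2(Tnv)^{-1/2}\big)=o(1).$$
Letting $\beta\to\infty$ shows that $EZ$ is within $o(1)$ of its Gaussian counterpart.

Finally, a maximum $Z'$ of sums of independent centered terms bounded by $b$, each sum having variance at most $V$, satisfies
$$P(|Z'-EZ'|\ge u)\le2\exp\{-u^2/(2V+4bEZ'+3bu)\}$$
(Klein and Rio, 2005). Apply this to $Z'=nZ$, for which $V=O(n)$, $EZ'=O(n)$ and $b=o(1)$. ∎

Consequently, if $M(\mathcal C)$ stays a fixed amount below the value of $M$ on all candidates, then w.o.p. the estimator, completed by its block means, is not in $\mathcal C$. The same is true of any $o(n)$-approximate maximizer of $\ell$.

### 6.2 Proof of Theorem 3.1

First let $S=0$. For a symmetric $K\times K$ matrix $A$, write $A_x=(A_{x_ix_j})_{i,j\le n}$ and $|A_x|^2=n^{-2}\sum_{i,j}A_{x_ix_j}^2$. Put
$$q(A,x)=\frac{\operatorname{tr}(WA_x)}{2n^{3/2}}-\frac{|A_x|^2}4,\qquad f(A)=E\max_{x\in\mathcal Z}q(A,x),\qquad\Gamma_n=\max_Af(A).$$
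By the Gaussian maximal inequality, $f$ is locally Lipschitz uniformly in $n$, and $f(A)\le C|A|_\infty-c|A|_\infty^2$. Its maximizers are therefore bounded.

Summing $G$ over each segment produces two independent GOE matrices, up to negligible diagonal terms. Hence the candidates with split $\tau=\theta T$ have
$$M=\max_B\big\{f(\sqrt\theta B)+f(\sqrt{1-\theta}B)\big\}+o(1).\tag{6.1}$$
This equals $2\Gamma_n+o(1)$ at $\tau=\lfloor T/2\rfloor$ and never exceeds that value. The fit without a change has $M=\Gamma_n+o(1)$.

*Equal sizes.* Here $f(A)=f_1(A)-\|A\|^2/4+o(1)$, where $f_1\ge0$ is positively homogeneous and $\|A\|^2=K^{-2}\sum_{k,l}A_{kl}^2$. Optimizing over the scale of $A$ gives $\Gamma_n=\max_Af_1(A)^2/\|A\|^2+o(1)$. In the same way, (6.1) equals
$$(\sqrt\theta+\sqrt{1-\theta})^2\,\Gamma_n+o(1).$$
To see that $\liminf\Gamma_n>0$, take $A_{kl}=1\{k=1\}+1\{l=1\}$ and put the nodes with the largest entries of $W\mathbf 1$ in community 1. This proves parts 1 and 3.

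*Free sizes.* The scaling argument now fails, because the two segments could compensate for unequal lengths by using different community sizes. The next lemma excludes this. Let $u=u(x)$ be the indicator of community 1, centered and scaled so that $\langle u,u\rangle=1$. Put $e_n=E\max_{x\in\mathcal Z}h(u(x))$.

**Lemma 2.** We have $e_n\ge P_*-o(1)$ and $\Gamma_n=e_n^2+o(1)$. For some $c>0$, uniformly over bounded $A$,
$$f(A)\le e_n^2-c(|A_{12}|-2e_n)^2+o(1).$$

*Proof.* The maximizer of $h$ on $\{\pm1\}^n$ may be taken to be uniformly distributed, so it is nearly balanced. Since $\|W\|=O_P(\sqrt n)$, centering it changes $h$ by $o_P(1)$. This gives the first claim.

Write $A_x=\alpha uu^\top+\beta(\mathbf 1u^\top+u\mathbf 1^\top)+\chi\mathbf 1\mathbf 1^\top$, $h=h(u)$ and $l=\mathbf 1^\top Wu/n^{3/2}$. Then
$$q(A,x)=h^2+\frac{l^2}2-\frac{(\alpha-2h)^2}4-\frac{(\beta-l)^2}2-\frac{\chi^2}4+o_P(1).\tag{6.2}$$
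Because $u\perp\mathbf 1$, comparison of covariances lets us take $l=\langle g,u\rangle$, with $g$ a standard Gaussian vector independent of $W$. We claim that, uniformly in $x$,
$$|h|+l^2/2\le e_n+o_P(1),\qquad h^2+l^2\le2/\pi+o_P(1).\tag{6.3}$$

For $0\le\lambda<1$, the law of $W+\lambda gg^\top/\sqrt n$ is contiguous to that of $W$ (Perry et al., 2018, Corollary 3.11). Since $\max_xh=e_n+o_P(1)$, it follows that $\max_x(h+\lambda l^2/2)=e_n+o_P(1)$. Let $\lambda\uparrow1$ and use the symmetry $W\mapsto-W$ to obtain the first bound.

For the second, let $a_1^2+a_2^2=1$ and $r=\langle u,u'\rangle$. The increment of $a_1h+a_2l$ between $u$ and $u'$ has variance
$$\{a_1^2(1-r^2)+2a_2^2(1-r)\}/n\le2(1-r)/n.$$
The Sudakov–Fernique inequality therefore gives
$$E\max_x(a_1h+a_2l)\le E\max_x\langle g,u\rangle\le\sup_b\frac{\varphi(b)}{\sqrt{\Phi(b)\Phi(-b)}}+o(1).$$
The square $[-b,b]^2$ lies in the disc of radius $\sqrt2\,b$, so $\{2\Phi(b)-1\}^2\le1-e^{-b^2}$. Thus the supremum is $\sqrt{2/\pi}$. Concentration and a net of directions $(a_1,a_2)$ complete the proof of (6.3).

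Put $w=l^2/2$, and suppress the $o_P(1)$ terms. If $w\le1/4$, the first bound and $e_n\ge2/\pi$ give
$$h^2+w\le e_n^2-w(2e_n-1-w)\le e_n^2-w/50.$$
If $w>1/4$, the second bound gives
$$h^2+w\le2/\pi-w\le(2/\pi)^2-w/50\le e_n^2-w/50.$$
Hence $d=e_n^2-h^2-w$ satisfies $w\le50d$ and $(e_n-|h|)^2\le e_n^2-h^2\le51d$. By (6.2),
$$q(A,x)\le e_n^2-c\{(|\alpha|-2e_n)^2+\beta^2+\chi^2\}+o_P(1).$$
The two values of $u$ have product $-1$ and are bounded by $\gamma^{-1/2}$. Therefore $A_{12}=-\alpha+O(|\beta|+|\chi|)$, and the bound on $f$ follows by concentration. Taking $\alpha=2e_n$ and $\beta=\chi=0$ at the maximizer of $h$ shows that $\Gamma_n\ge e_n^2-o(1)$. ∎

For every real $b$,
$$(\sqrt\theta\,b-2e_n)^2+(\sqrt{1-\theta}\,b-2e_n)^2\ge4e_n^2(\sqrt\theta-\sqrt{1-\theta})^2.$$
By Lemma 2, (6.1) is thus at most $2\Gamma_n-c'(\theta-1/2)^2+o(1)$. This proves parts 1 and 3 for free sizes.

For part 2, fix $\tau$. Permuting the nodes of the second segment alone preserves the law of the data. So, given the first fitted labeling and the class sizes of the second, the second is uniformly distributed. Hoeffding's inequality for sampling without replacement and a union bound over $\tau$ prove part 2.

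Now let $0<S\le1$. The events in the theorem are invariant under permutations of the nodes, so we may apply a uniform permutation to $(z^1,z^2)$. For given memberships, the likelihood ratio against $S=0$ is $\prod(1+\mu^\star X)$. By convexity of the exponential, the second moment of the averaged ratio is at most $E\exp(n\langle z,z'\rangle^2/2)$, where $z,z'$ are independent uniform balanced vectors.

If $z'$ had independent signs, Hoeffding's inequality would bound this expectation by $n+1$. Conditioning on balance costs at most another factor $n+1$. By Cauchy–Schwarz, an event of probability $e^{-cn}$ under $S=0$ has probability at most $(n+1)e^{-cn/2}$ under $S\le1$. ∎

### 6.3 The overfitting function

**Lemma 3.** The limit (3.1) exists locally uniformly, and:

- (a) $F(s)=P_*\sqrt s-s/2$ for $0\le s\le1$;
- (b) $F$ is strictly increasing on $[0,P_*^2]$ and strictly decreasing on $[P_*^2,\infty)$;
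- (c) $0.09\,\Phi(-\sqrt{s+1})\le F(s)\le2e^{-s/4}$ for $s\ge1$;
- (d) $F(s)+s/4$ is strictly increasing.

*Proof.* Write $F(s)=\lambda J(\lambda)-s/2$, where $\lambda=\sqrt s$ and
$$J(\lambda)=\lim_nE\max_\sigma\{h(\sigma)+\lambda m(\sigma)^2/2\}.$$
Since $m^2/2=\max_{|b|\le1}(bm-b^2/2)$, the limit exists by concentration and the convergence of the ground-state energy in an external field (Guerra and Toninelli, 2002). The prelimit functions are convex and $1/2$-Lipschitz, so the convergence is locally uniform.

After a change of signs, the maximum is the ground-state energy of $A=W+\lambda zz^\top/\sqrt n$, with $z$ uniform on $\{\pm1\}^n$. For $\lambda<1$, the law of $A$ is contiguous to that of $W$ (Perry et al., 2018, Corollary 3.12). Hence $J=P_*$ on $[0,1]$, which proves (a). This use of a statistical bound to control a ferromagnet is in the spirit of Nishimori (1981).

Let $\lambda\ge1$ be a point of differentiability of $J$. By convexity, the maximizer $\hat\sigma$ satisfies $|m(\hat\sigma)|\to m_0$ and $h(\hat\sigma)\to h_0$ in probability, where $m_0^2=2J'$ and $h_0=J-\lambda J'$. Thus
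$$F'(s)=\frac{h_0}{2\lambda}-\frac{1-m_0^2}2.$$
Write $m_0=2\Phi(b)-1$. We need two estimates.

First, $b\le\lambda$. Let $\hat x$ maximize $x^\top Ax$. The guess $\hat x_i\operatorname{sign}(\sum_{j\ne i}\hat x_jz_j)$ for $z_i$ uses only $A$ and $(z_j)_{j\neq i}$. Its error probability is therefore at least $\Phi(-\lambda)$, by the Neyman–Pearson lemma. If $m_0>0$, the fraction of wrong guesses tends to $(1-m_0)/2=\Phi(-b)$.

Second, $h_0\le2\varphi(b)$. On each set of fixed magnetization, compare $h(\sigma)$ with $\langle g,\sigma\rangle$ by Sudakov–Fernique, as in Lemma 2. At magnetization $\pm m_0$, the maximum of $\langle g,\sigma\rangle$ tends to $2\varphi(b)$.

It follows that
$$F'(s)\le-2\Phi(b)\Phi(-b)\Big\{1-\frac{\psi(b)}\lambda\Big\},\qquad\psi(b)=\frac12\Big\{\frac{\varphi(b)}{\Phi(-b)}+\frac{\varphi(b)}{\Phi(b)}\Big\}.$$
The normal hazard rate $\varphi(b)/\Phi(-b)$ is convex, with derivative in $(0,1)$ (Sampford, 1953). So $\psi$ is even and convex, and $\psi'<1/2$. Since $\psi(1)<0.91$,
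$$\psi(b)\le\psi(\lambda)\le0.91+(\lambda-1)/2\le0.91\lambda.$$
Hence $F'(s)\le-0.09\,\Phi(-\sqrt s)$ for almost every $s\ge1$. Together with (a), this proves (b). Taking $\sigma=\mathbf 1$ shows that $F\ge0$, so integration over $[s,s+1]$ gives the lower bound in (c).

For the upper bound, subtract the centered variable $\sqrt s\,h(\mathbf 1)$ in (3.1). The result is Gaussian with mean $-D/2$ and variance $D/n$, where $D=s(1-m^2)$. For any finite family of such variables, Jensen's inequality applied to $e^{n(\cdot)/2}$ gives
$$E\max\le\frac2n\log\sum e^{-nD/8}.\tag{6.4}$$
If $\sigma$ has $k$ minority signs, then $1-m^2\ge2k/n$. The sum is therefore at most $2(1+e^{-s/4})^n$, which proves (c).

Finally, $F>0$ on $(0,\infty)$ gives $J/\lambda>1/2$. As $J'\ge0$, we get $F'=J/(2\lambda)+J'/2-1/2>-1/4$ almost everywhere. This proves (d). ∎

### 6.4 Proofs of Theorems 3.2 and 3.3

Use labels $\pm1$, and let $B^\star_{kl}=\sqrt S\,kl$. The true candidate is $c^\star=(\tau^\star,z^1,z^2,B^\star)$. Put
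$$Q^\circ(c)=Q^G(c)-Q^G(c^\star)=n^{-1}(\mu_c-\mu^\star)\cdot G-D(c)/2,\qquad D(c)=n^{-1}\|\mu_c-\mu^\star\|^2.$$
Let $M^\circ$ denote the expected supremum of $Q^\circ$. It differs from $M$ by a constant, and it is nonnegative on the set of all candidates. By (6.4), the candidates with $D>12$ have $M^\circ\le2\log4-3+o(1)<0$. We discard them. Constants $C$ below do not depend on $S$.

Let $\kappa_t\le1/2$ be the fraction of nodes at which $x(t)$ differs from the nearer of $\pm z(t)$.

**Lemma 4.** For large $S$ and $n$, $D(c)\le12$ implies
$$|B-B^\star|_\infty\le C,\qquad D(c)\ge\frac{(2\sqrt S-C)^2}T\sum_t\kappa_t(1-\kappa_t),\qquad\frac1T\sum_t\kappa_t\le\frac CS.$$

*Proof.* Up to $o(1)$, $2D$ is the time average of $|B_{x(t)}-\sqrt S\,z(t)z(t)^\top|^2$. Choose a time at which this is at most 25, and drop $t$ from the notation. Let $\Pi$ project onto the vectors constant on the classes of $x$. Since $B_x=\Pi B_x\Pi$,
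$$25\ge S(1-\|\Pi z\|^4/n^2)\ge S\|z-\Pi z\|^2/n.$$
Every node whose sign $z_i$ is in the minority of its class contributes at least 1 to $\|z-\Pi z\|^2$. As $z$ is balanced, $x$ agrees with $z$ or $-z$ outside $25n/S$ nodes. Each $B_{kl}$ is therefore compared with $B^\star_{kl}$ on at least $n^2/5$ entries, which gives the first claim.

At time $t$, exactly $n^2\kappa_t(1-\kappa_t)$ pairs have $x_i(t)x_j(t)\ne z_i(t)z_j(t)$. This gives the second claim, and the third follows from it. ∎

We also record the criterion at $B=B^\star$. Put $s=S\tau/T$, and let $z[s']$ be the true labeling at time $s'T/S$. With $h_1,h_2$ independent copies of $h$,
$$Q^\circ(\tau,x,y,B^\star)=U_1(x)+U_2(y)+o_P(1),\tag{6.5}$$
where
$$U_1(x)=\sqrt s\,h_1(x)-\frac12\int_0^s\big(1-\langle x,z[s']\rangle^2\big)ds',$$
$$U_2(y)=\sqrt{S-s}\,h_2(y)-\frac12\int_s^S\big(1-\langle y,z[s']\rangle^2\big)ds'.$$

If the first segment contains no change, then $E\max_xU_1\to F(s)$. The size constraint does not affect this limit: the maximizer in (3.1) is exchangeable and $z^1$ is balanced, so the corresponding $x$ is nearly balanced. If the segment contains the change, $U_1$ is a convex combination of the versions with $z^1$ and with $z^2$ throughout. In that case $E\max_xU_1\le F(s)+o(1)$. The same statements apply to $U_2$, with $F(S-s)$.

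**Proof of Theorem 3.2.** Here $C$ may depend on $\omega$. Both $\tau$ and $\tau^\star$ lie in $\mathbb T$. By Lemma 4, after changing the global signs of $x$ and $y$ if necessary, they differ from $z^1$ and $z^2$ at no more than $Cn/S$ nodes. For large $S$ we also have $\kappa\le1/S$, so every $\kappa_t$ is at most $C/S$.

Let $b_i$ be the fraction of times at which node $i$ is mislabeled. Lemma 4 gives
$$\frac{nD}8\ge\frac{S'}2\sum_ib_i,\qquad S'=S-C\sqrt S.$$
The resulting bound on the sum in (6.4) factorizes over nodes. Put $\theta=\tau/T$, $\bar\theta=\min(\theta,1-\theta)$ and $\theta^\star=\tau^\star/T$.

A node that does not move has $b_i\in\{0,\theta,1-\theta,1\}$, so its factor is at most $1+3e^{-S'\bar\theta/2}$. A node that moves has $b_i=|\theta-\theta^\star|$ if both of its labels are correct, and $b_i\ge\omega$ otherwise. Its factor is at most $4\exp\{-S'\min(|\theta-\theta^\star|,\omega)/2\}$. Hence the retained candidates with split $\tau$ satisfy
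$$M^\circ\le6e^{-S'\bar\theta/2}+\kappa\big\{2\log4-S'\min(|\theta-\theta^\star|,\omega)\big\}+o(1).\tag{6.6}$$

If $a<\omega$ and $|\theta-\theta^\star|>\varepsilon$, then (6.6) is at most $-\kappa/2$ for large $S$, because $\bar\theta\ge\omega$. This proves part 1.

Let $a>\omega$, and assume by symmetry that $\omega=t_0$. For $\bar\theta>\omega+\varepsilon$, (6.6) is at most
$$6e^{-S'(\omega+\varepsilon)/2}+3\kappa+o(1).$$
On the other hand, take $\tau=\lceil t_0T\rceil$, $y=z^2$ and $B=B^\star$, and optimize over $x$. By (6.5), these candidates have
$$M^\circ\ge F(\omega S)-2\kappa S-o(1).$$
Lemma 3(c) gives $F(\omega S)\ge e^{-\omega S/2-O(\log S)}$, which dominates all the other terms for large $S$. This proves part 2. ∎

**Proof of Theorem 3.3.** Here $C$ may depend on $s^\star$.

*Step 1: replacing $B$ by $B^\star$.* Let $c$ be a retained candidate, $c'=(\tau,x,y,B^\star)$ and $\nu=\mu_c-\mu_{c'}$. Then
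$$Q^\circ(c)-Q^\circ(c')\le n^{-1}\nu\cdot G+n^{-1}\nu\cdot(\mu^\star-\mu_{c'}).$$
By Lemma 4, the entries of $\nu$ are at most $C/\sqrt{Tn}$ in absolute value. The last term is therefore at most $C\sqrt S\,T^{-1}\sum_t\kappa_t\le C/\sqrt S$.

Define $\nu^0$ like $\nu$, but with $x(t)$ replaced by the nearer of $\pm z(t)$. Then $\|\nu-\nu^0\|^2\le Cn/S$. The Gaussian maximal inequality over $4^ne^{o(n)}$ candidates gives
$$E\sup n^{-1}(\nu-\nu^0)\cdot G\le C/\sqrt S.$$
The chosen sign is constant on each of three time intervals, so $\nu^0$ takes only $e^{o(n)}$ values and contributes $o(1)$. Thus we may set $B=B^\star$ at a cost $C/\sqrt S+o(1)$, while keeping the constraint $T^{-1}\sum_t\kappa_t\le C/S$.

*Step 2: no change.* By (6.5) and Step 1, the split $s$ has
$$M^\circ\le F(s)+F(S-s)+C/\sqrt S+o(1).$$
The candidates with $B=B^\star$ attain $F(s)+F(S-s)-o(1)$. The fit without a change has $0\le M^\circ\le F(S)+C/\sqrt S+o(1)$. By Lemma 3, $F$ vanishes at infinity and has its unique maximum $P_*^2/2$ at $P_*^2$. Part 1 follows by taking $S$ large.

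*Step 3: a true change.* Note that $(1-\langle z^1,z^2\rangle^2)/2\to\Delta$. Suppose first that $s\le S/2$. The constraint forces $y$ to agree with $z^2$ or $-z^2$ outside $Cn/S$ nodes. Therefore
$$U_2(y)\le\sqrt{S-s}\,h_2(y)-\frac{S-s}2\big(1-\langle y,z^2\rangle^2\big)-\Delta(s^\star-s)_++\frac CS+o(1).$$
Together with the bound on $U_1$, this gives
$$M^\circ\le\Lambda(s)+F(S/2)+C/\sqrt S+o(1).$$

If $s>S/2$, it is $x$ that is forced to lie near $\pm z^2$. The same argument gives
$$M^\circ\le P_*^2/2-\Delta s^\star+F(S/2)+C/\sqrt S+o(1).$$
The constant $P_*^2/2-\Delta s^\star$ is strictly smaller than $\Lambda(P_*^2)$.

For the lower bound, take $y=z^2$ and $B=B^\star$, so that $EU_2(y)\to-\Delta(s^\star-s)_+$. If $s\le s^\star$, then $E\max_xU_1\to F(s)$. If $s^\star<s\le1$, then $U_1\ge\sqrt s\,h_1-s/2$, so $E\max_xU_1\ge F(s)-o(1)$ by Lemma 3(a). By Lemma 3(b), every maximizer of $\Lambda$ lies in $[0,\max(s^\star,P_*^2)]$. Hence $M^\circ\ge\max\Lambda-o(1)$ on the set of all candidates.

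The function $\Lambda$ is continuous, has a positive maximum and vanishes at infinity. Outside the $\varepsilon$-neighborhood of its maximizers, it is therefore below $\max\Lambda$ by a fixed amount. Taking $S$ large proves the first statement of part 2.

If $s^\star\le P_*^2$, then $\Lambda\le F$ with equality at $P_*^2$, which is thus the unique maximizer. If $s^\star>P_*^2$ and $\kappa\ge0.15$, then $\Delta\ge1/4$. Lemma 3(d) and (b) show that $\Lambda$ increases strictly up to $s^\star$ and decreases strictly afterwards. ∎

### 6.5 Proofs of Corollary 3.4 and Proposition 3.5

**Proof of Corollary 3.4.** We have $|\widehat Y_e^t|\le\zeta^{-1/2}$, and $\rho=0$ is allowed. After maximization over $\rho$, the term (2.3) therefore lies between $0$ and $T\log(1+n^4/\zeta)=o(n)$. The Bahadur estimator is thus an $o(n)$-approximate maximizer of $\ell$, and its likelihood ratio differs from $\mathrm{LR}$ by $o(n)$. It also has the permutation symmetries used in Section 6.2. All the proofs apply.

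By the same bound, a second-order Bahadur law has density at most $e^{o(n)}$ with respect to (2.1). Events of overwhelming probability remain so under this law. ∎

**Proof of Proposition 3.5.** Let $T'\sim(1-t_1)T$ be the number of networks used to compute $\hat y$. For balanced $y$, the criterion has mean $T'\delta n^2\langle y,z^2\rangle^2/2$ plus a constant. By Bernstein's inequality and a union bound, w.o.p. its deviations are at most $C\sqrt{T'n^3v}$, uniformly in $y$. Hence
$$\langle\hat y,z^2\rangle^2\ge1-C/\sqrt{(1-t_1)S}\ge1/2$$
for large $S$. The law of $\hat y$ is invariant under permutations that preserve $z^2$, and both vectors are balanced. It follows that
$$\langle\hat y,z^1\rangle=(1-2\kappa)\langle\hat y,z^2\rangle+o_P(1).$$

The networks with $t\le t_1T+1$ are independent of $\hat y$. Given $\hat y$, the mean of $V_t$ is constant on each side of $\tau^\star$, and it jumps upward there by at least $\{\Delta/2-o_P(1)\}\delta n^2$. Each $V_t$ has conditional variance $O(n^2v)$. By Bernstein's inequality, the probability that some $V_t$ deviates from its mean by $\Delta\delta n^2/10$ is at most
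$$2T\exp(-c\delta^2n^2/v)=2T\exp(-cSn/T)\to0.$$
Outside this event, the largest increment occurs at $\tau^\star$. ∎

## References

Aizenman, M., Lebowitz, J. L. and Ruelle, D. (1987). Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Communications in Mathematical Physics*, 112:3–20.

Bhattacharjee, M., Banerjee, M. and Michailidis, G. (2020). Change point estimation in a dynamic stochastic block model. *Journal of Machine Learning Research*, 21(107):1–59.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *The Annals of Probability*, 34:2061–2076.

Csörgő, M. and Horváth, L. (1997). *Limit Theorems in Change-Point Analysis*. Wiley.

Dembo, A., Montanari, A. and Sen, S. (2017). Extremal cuts of sparse random graphs. *The Annals of Probability*, 45:1190–1217.

Guerra, F. and Toninelli, F. L. (2002). The thermodynamic limit in mean field spin glass models. *Communications in Mathematical Physics*, 230:71–79.

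Guimerà, R., Sales-Pardo, M. and Amaral, L. A. N. (2004). Modularity from fluctuations in random graphs and complex networks. *Physical Review E*, 70:025101.

Javanmard, A., Montanari, A. and Ricci-Tersenghi, F. (2016). Phase transitions in semidefinite relaxations. *Proceedings of the National Academy of Sciences*, 113:E2218–E2223.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *The Annals of Probability*, 33:1060–1077.

Li, D., Yuan, Y., Zhang, X. and Qu, A. Joint modeling of change-point identification and dependent dynamic community detection. *Statistica Sinica*, doi:10.5705/ss.202021.0182.

Nishimori, H. (1981). Internal energy, specific heat and correlation function of the bond-random Ising model. *Progress of Theoretical Physics*, 66:1169–1181.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *The Annals of Statistics*, 46:2416–2451.

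Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *The Annals of Mathematical Statistics*, 24:130–132.

Wang, D., Yu, Y. and Rinaldo, A. (2021). Optimal change point detection and localization in sparse dynamic networks. *The Annals of Statistics*, 49:203–232.

Wang, Y. X. R. and Bickel, P. J. (2017). Likelihood-based model selection for stochastic block models. *The Annals of Statistics*, 45:500–528.

Yuan, Y. and Qu, A. (2021). Community detection with dependent connectivity. *The Annals of Statistics*, 49:2378–2428.
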